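# The Scenario Complexity of Optimal Control of Uncertain Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many weighted scenarios are needed, in the worst case, to approximate an optimal control problem with parameter uncertainty to accuracy $\varepsilon$. The state dimension $n$ and control dimension $m$ are fixed, controls take values in a box, and the bounds on the trajectories and on the smoothness of the data are uniform in the parameter. The parameter space and its distribution are arbitrary, and dependence on the parameter need only be measurable. For data that are Gevrey of order $s\ge1$ in the state and control, including analytic data, the logarithm of the number of scenarios has exact order $(\log(1/\varepsilon))^{1-1/(n+s(m+1))}$. Thus superalgebraic convergence is possible with any number of parameters. Infinite differentiability does not suffice. If the Chebyshev coefficients of the data are summable against a regularly growing superpolynomial weight $W$, the number is $\varepsilon^{-o(1)}$ when $W(W(\lambda))\ge\exp(\lambda^\gamma)$ eventually for some $\gamma>m+1$. It is $\varepsilon^{-2+o(1)}$ when $W(W(\lambda))\le\exp(\lambda^\gamma)$ eventually for some $\gamma<m+1$, so that sample averages then have the best possible exponent. The upper bounds hold uniformly over all measurable controls, with positive weights. The lower bounds hold for the optimal value alone, even with signed weights.

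**Key words.** optimal control, parameter uncertainty, scenario generation, sample average approximation, lower bounds

**AMS subject classifications.** 49M25, 65D32, 90C15

## 1. Introduction

We study the number of scenarios needed to solve the *uncertain optimal control problem* (UOCP) of Phelps, Royset, and Gong [15]. In this problem one open-loop control must serve a whole population of systems, as happens in ensemble control and in the search for a target of unknown motion. We use a form that displays the running cost separately. Choose an initial state and a control $\eta=(\xi,u)$ to minimize

$$J(\eta)=\mathbb E^P\big[F(x^\eta(1,\omega),z^\eta(1,\omega),\omega)\big], \tag{1.1}$$

where $x^\eta(t,\omega)\in\mathbb R^n$ and $z^\eta(t,\omega)\in\mathbb R$ solve

$$\dot x=f(x,u(t),\omega),\quad \dot z=r(x,u(t),\omega),\qquad x(0)=\xi+\iota(\omega),\quad z(0)=0. \tag{1.2}$$

Here $u(t)\in\mathbb R^m$, and $\omega$ ranges over a probability space $(\Omega,\Sigma,P)$. This form includes Mayer and Bolza costs, as well as the nondetection probability of search theory, for which $F=e^{-z}$.

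A scenario method replaces $P$ by $M$ weighted points of $\Omega$. This gives a deterministic control problem with $M(n+1)$ states, so $M$ governs the cost of every iteration of a solver. The points can be taken from a quadrature rule [14, 19]. Such rules may converge rapidly, but the size of a tensor rule is exponential in the number of parameters. For this reason Phelps, Royset, and Gong proposed independent sampling, and they proved it consistent in the sense of Polak [16]. They also observed that the rate $M^{-1/2}$ can leave the method expensive, and left its improvement to future work. That rate has since been established for control-affine systems by Melnikov and Milz [12], with limit theorems by Javeed and Milz [6] and by Aronna, Machado, and Sierra Fonseca [1]. These results concern independent samples. They leave open whether some other choice of scenarios is both as fast as quadrature and as insensitive to the number of parameters as sampling.

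Choosing scenarios for the problem at hand is an established idea in stochastic programming [5]. One way is to match finitely many moments [2, 11, 17], which can be done by thinning a large sample [4, 10]. The error is then controlled by a Kolmogorov width of the family of integrands [13]. Cohen and DeVore [3] bounded widths under holomorphic maps by means of local sparse Taylor expansions. The closest result to ours is due to Li and Zhang [9], who showed that bounded holomorphic maps turn widths $\exp(-cj^\alpha)$ into widths $O(\exp(-c'(\log j)^{1+\alpha}))$. The upper bound below for analytic data can essentially be deduced from their theorem. Their sharpness example is an abstract map between Hilbert spaces and gives no lower bound for scenarios. Moreover, for nonanalytic dynamics the cost is not holomorphic in the vector field. A lower bound for all finitely supported approximations of Gaussian noise appears in [7], in the different setting of stochastic control with Lipschitz data.

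We measure smoothness in the state and control by a weight $W$ against which the Chebyshev coefficients of the data are summable, uniformly in $\omega$. We assume box constraints on the control and uniformly bounded trajectories. Let $M(\varepsilon)$ be the number of scenarios needed for accuracy $\varepsilon$, in the worst case over such data and over all probability spaces. We prove two main results.

First, for $W(\lambda)=\exp(b\lambda^{1/s})$, which describes analytic data when $s=1$ and Gevrey data when $s>1$, Theorem 5.1 gives

$$\log M(\varepsilon)\asymp\big(\log(1/\varepsilon)\big)^{1-\frac1{n+s(m+1)}}. \tag{1.3}$$

The $\varepsilon^{-2}$ scenarios used by sampling can therefore be replaced by $\varepsilon^{-o(1)}$ scenarios, however many parameters there are.

Second, Theorem 5.2 locates the smoothness at which this gain disappears. Under mild regularity conditions on $W$,

$$M(\varepsilon)=\begin{cases}\varepsilon^{-o(1)}&\text{if } W(W(\lambda))\ge e^{\lambda^\gamma}\text{ eventually, for some }\gamma>m+1,\\ \varepsilon^{-2+o(1)}&\text{if } W(W(\lambda))\le e^{\lambda^\gamma}\text{ eventually, for some }\gamma<m+1.\end{cases} \tag{1.4}$$

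The transition lies between the Gevrey classes and $C^\infty$, at weights of half-exponential growth. On its rough side, no method of choosing nodes in $\Omega$ and weights improves the worst-case exponent of the method of [15]. For control-affine problems with $m\ge n+1$, both results hold with $m$ replaced by $0$ in the formulas. All these statements are asymptotic, with constants that depend on $n$, $m$, and the smoothness bounds. We do not treat the critical value of $\gamma$.

The composition $W\circ W$ has a simple origin. Truncating the data at degree $\Lambda=W^{-1}(1/\varepsilon)$ makes the cost holomorphic in the vector field, but only within a radius of about $1/\Lambda$. To identify the field to that precision, one must resolve it up to degree $\lambda=W^{-1}(\Lambda)$. The number $m+1$ comes from the dynamics. A trajectory has bounded length and meets only $O(\lambda)$ cubes of side $1/\lambda$, whereas the control can explore all of its $m$ dimensions.

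Section 2 defines the problem classes. Section 3 constructs small scenario sets, and section 4 constructs problems that admit none. Section 5 combines the two to prove (1.3) and (1.4). Section 6 treats stationary points and the computation of scenarios from a sample, and section 7 gives examples.

## 2. Formulation of the problem classes

Fix integers $n,m\ge1$ and put $I=[-1,1]$. We write $|\cdot|$ for the maximum norm of a vector or multi-index. Let $\phi_k$ be the Chebyshev polynomial defined by $\phi_k(\cos t)=\cos kt$, and let $\phi_\alpha(x)=\prod_l\phi_{\alpha_l}(x_l)$.

**Definition 2.1.** *A weight is an increasing bijection $W:[0,\infty)\to[1,\infty)$ such that $\log W(\lambda)/\log\lambda$ is eventually nondecreasing and tends to infinity. For a function $G=\sum_\alpha\widehat G_\alpha\phi_\alpha$ on $I^k$, set*
$$\|G\|_W=\sum_\alpha|\widehat G_\alpha|\,W(|\alpha|).$$

A weight grows faster than every power. For $A\ge1$ and large arguments it satisfies

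$$W^{-1}(\Lambda)=\Lambda^{o(1)},\qquad W(\lambda)^A\le W(\lambda^A). \tag{2.1}$$

Since $|\widehat G_\alpha|\le2^k\max_{I^k}|G|$, a polynomial of degree at most $\lambda$ in each variable satisfies

$$\|G\|_W\le(2\lambda+2)^kW(\lambda)\max_{I^k}|G|. \tag{2.2}$$

The admissible set is $\mathbf H=\Xi\times\mathbf U$, where $\Xi\subset\mathbb R^n$ is compact and convex and $\mathbf U$ consists of all measurable $u:[0,1]\to I^m$. After a translation we may assume $0\in\Xi$. Write $y=(x,z)$, $g=(f,r)$, and $T(\eta,\omega)=F(y^\eta(1,\omega),\omega)$. Fix a weight $W$ and a number $B>0$.

**Assumption 1.** *For every $\eta\in\mathbf H$ and $\omega\in\Omega$, the solution of (1.2) exists on $[0,1]$ and stays in $[-\frac12,\frac12]^{n+1}$.*

For uniformly bounded trajectories this is a choice of units.

**Assumption 2.** *The maps $\iota$, $g$, and $F$ are measurable in $\omega$. For every $\omega$, each component of $g(\cdot,\cdot,\omega)$ on $I^{n+m}$, and the function $F(\cdot,\omega)$ on $I^{n+1}$, has $\|\cdot\|_W$-norm at most $B$.*

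By Markov's inequality the data are then $C^\infty$ in the state and control, with uniform bounds on the derivatives of each order. As in [15, Lemma 3.5], $T$ is measurable in $\omega$ and continuous in $\eta$ for the topology of $\mathbb R^n\times L_2$. No structure is imposed on $\Omega$.

We consider two classes of instances, distinguished by a number $\mu$.

- The *general class*, with $\mu=m$, consists of all instances satisfying Assumptions 1–2, on all probability spaces.
- The *affine class*, with $\mu=0$, consists of those for which $g$ is affine in the control. For this class we assume $m\ge n+1$. That restriction is used only in the lower bounds.

A *rule* $Q$ with $M$ nodes consists of points $\omega_1,\dots,\omega_M\in\Omega$ and real numbers $q_1,\dots,q_M$ with sum one. It is *positive* if every $q_i\ge0$. The approximate problem is to minimize $J_Q(\eta)=\sum_iq_iT(\eta,\omega_i)$ over $\mathbf H$.

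**Definition 2.2.** *For either class, $M_{\rm unif}(\varepsilon)$ is the least $M$ such that every instance has a positive rule with at most $M$ nodes and*
$$\sup_{\mathbf H}|J-J_Q|\le\varepsilon.$$
*Likewise, $M_{\rm val}(\varepsilon)$ is the least $M$ such that every instance has a rule, positive or not, with at most $M$ nodes and*
$$\big|\inf_{\mathbf H}J-\inf_{\mathbf H}J_Q\big|\le\varepsilon.$$

The rule may depend on the instance in any way. Clearly $M_{\rm val}\le M_{\rm unif}$. We bound $M_{\rm unif}$ from above and $M_{\rm val}$ from below. Throughout, $C$ and $c$ denote positive constants that depend only on $n,m,B,W$ and may change from line to line. Any further dependence is indicated.

## 3. Approximation of the UOCP using weighted scenarios

In this section we construct a short list of functions of $\omega$ whose span approximates $T(\eta,\cdot)$ for every $\eta$. A rule that integrates the list exactly is then accurate for every control.

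### 3.1. Preliminary results on quadrature and sampling

**Proposition 3.1** (see [2, 17]). *Given $k$ bounded measurable real functions on a probability space, there is a positive rule with at most $k+1$ nodes that integrates all of them exactly.*

We also need the rate of the sample average $J^M=M^{-1}\sum_{i=1}^MT(\cdot,\omega_i)$, where the $\omega_i$ are independent with law $P$. For control-affine systems, see [1, 6, 12]. We include a short proof for our classes by standard comparison arguments; a related estimate for flows is in [22].

**Proposition 3.2.** *Under Assumptions 1–2, $\mathbb E\sup_{\mathbf H}|J^M-J|\le CM^{-1/2}$. In particular, $M_{\rm unif}(\varepsilon)\le C\varepsilon^{-2}$ for $\varepsilon\le1$.*

*Proof.* The Sudakov–Fernique inequality [21, Theorem 7.2.11] states that a centered Gaussian process with smaller mean-square increments than another has a smaller expected supremum. Fix the sample, take independent standard Gaussian vectors $X_i\in\mathbb R^{n+1}$, and set
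$$\Gamma(t)=\mathbb E\sup_\eta\sum_i\langle X_i,y^\eta(t,\omega_i)\rangle.$$
Then $\Gamma(0)\le C\sqrt M$, and the integral form of (1.2) gives
$$\Gamma(t)\le\Gamma(0)+\int_0^t\mathbb E\sup_{\eta\in\mathbf H,\,v\in I^m}\sum_i\big\langle X_i,g(x^\eta(t',\omega_i),v,\omega_i)\big\rangle\,dt'.$$
Since $g$ is uniformly Lipschitz, the increments of the process in the integrand are dominated by those of $C\sum_i\langle X_i,y^\eta(t',\omega_i)\rangle+C\sqrt M\langle X_0,v\rangle$, where $X_0\in\mathbb R^m$ is another independent standard Gaussian vector. The integrand is therefore at most $C\Gamma(t')+C\sqrt M$. Gronwall's inequality gives $\Gamma(1)\le C\sqrt M$.

Gaussian symmetrization and one more comparison, using the Lipschitz continuity of $F$, now bound both $\mathbb E\sup(J^M-J)$ and $\mathbb E\sup(J-J^M)$ by $CM^{-1/2}$. Finally, $\sup|J^M-J|$ is at most the sum of these two suprema and $|J^M(\eta_0)-J(\eta_0)|$ for a fixed $\eta_0$. The last term has mean at most $BM^{-1/2}$. □

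On the complex disc $|\zeta|\le5/6$ the derivative of $\arccos$ has modulus at most $2$. Hence

$$|\phi_k(\zeta)|\le e^{2k|\operatorname{Im}\zeta|},\qquad|\phi_k'(\zeta)|\le2k\,e^{2k|\operatorname{Im}\zeta|}\qquad(|\zeta|\le5/6). \tag{3.1}$$

### 3.2. Coordinates along a trajectory

Fix an instance, a small $\varepsilon>0$, and an integer $R\ge8$. Put
$$N=\log(1/\varepsilon),\qquad\Lambda=W^{-1}(1/\varepsilon)\ge1.$$
Delete all Chebyshev terms with $|\alpha|>\Lambda$ from $g$ and $F$. This preserves Assumption 2 and affinity in the control, and it changes the data by at most $B\varepsilon$. By Gronwall's inequality the trajectories and $T$ change by at most $C\varepsilon$, so the new trajectories stay in $[-\frac35,\frac35]^{n+1}$. *Until the end of the proof of Proposition 3.6, the symbols $g,F,y,T$ refer to the truncated data.*

A *chain* is a sequence $p_0,\dots,p_{R-1}$ in $R^{-1}\mathbb Z^n\cap[-\frac23,\frac23]^n$ with $|p_{i+1}-p_i|\le(B+1)/R$. There are at most $e^{CR}$ chains.

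**Lemma 3.3.** *There are a constant $C_0\ge1$ and a measurable partition of $\Omega$ into at most $e^{CR}$ groups with the following property. Put $h=C_0/R$. For every $\eta\in\mathbf H$ and every group, some chain satisfies*
$$|x^\eta(t,\omega)-p_i|\le h/2 \tag{3.2}$$
*for all $\omega$ in the group, all $0\le i<R$, and all $t\in[i/R,(i+1)/R]$.*

*Proof.* Let $\lambda=W^{-1}(R)$. Round the components of $\iota(\omega)$, and of $\widehat g_\alpha(\omega)$ for $|\alpha|\le\lambda$, to the nearest multiple of $R^{-1}(\lambda+1)^{-n-m}$. Group parameters with equal rounded values. The logarithm of the number of groups is at most $C(\lambda+1)^{n+m}\log(R(\lambda+1))$, which is at most $CR$ by (2.1).

Within a group, initial states differ by at most $1/R$ and vector fields by at most $(1+2B)/R$. Trajectories for the same $\eta$ therefore differ by at most $C/R$. Choose one of these trajectories and round its position at time $i/R$ to obtain $p_i$. All speeds are at most $B$, so this is a chain and (3.2) holds. □

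From now on $R\ge R_0:=12C_0$, so that $h\le1/12$. For a given chain, expand the polynomial $g$ about each $p_i$:

$$g(x,v,\omega)=\sum_{|\beta|,|\kappa|\le\Lambda}c_{i\beta\kappa}(\omega)\,\phi_\beta\Big(\frac{x-p_i}h\Big)\phi_\kappa(v). \tag{3.3}$$

In the affine class we include only $|\kappa|\le1$. List the scalar components of all the $c_{i\beta\kappa}(\omega)$ and of $\iota(\omega)$ as *coordinates* $c_j(\omega)$. Give the components of $\iota$ the *level* $\ell_j=0$, and give those of $c_{i\beta\kappa}$ the level

$$\ell_j=\max\Big\{\log W(|\kappa|),\ \min\Big\{\frac{|\beta|}2,\ \log W\Big(\frac{|\beta|}{8h}\Big)\Big\}\Big\}. \tag{3.4}$$

The levels depend on neither the chain nor the instance. Let $Z(\ell)$ be the number of indices $j$ with $\ell_j\le\ell$.

**Lemma 3.4.** *We have $|c_j(\omega)|\le Ce^{-\ell_j}$ for all $j$ and $\omega$. Moreover, for $\ell\ge0$ and $\lambda_\ell=W^{-1}(e^\ell)$,*
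$$Z(\ell)\le CR\,(1+\lambda_\ell)^\mu\,(1+\ell+\lambda_\ell/R)^n. \tag{3.5}$$

*Proof.* Let $A_{\alpha\beta}$ be the Chebyshev coefficient of index $\beta$ of $x'\mapsto\phi_\alpha(p_i+hx')$, so that $c_{i\beta\kappa}=\sum_\alpha\widehat g_{(\alpha,\kappa)}A_{\alpha\beta}$. Since $p_i+hI^n\subset I^n$, we have $|A_{\alpha\beta}|\le2^n$. Thus $|c_{i\beta\kappa}|\le2^nB/W(|\kappa|)$.

Next choose $l$ with $\beta_l=|\beta|$, and let $x'_l$ range over the Bernstein ellipse with parameter $e$, which lies in the disc of radius $2$. By (3.1) the function is bounded there by $e^{4h|\alpha|}$. A holomorphic function bounded by $1$ in this ellipse has $k$th Chebyshev coefficient at most $2e^{-k}$ [20, Theorem 8.1]. Hence $|A_{\alpha\beta}|\le2^ne^{4h|\alpha|-|\beta|}$. Splitting the sum at $|\alpha|=|\beta|/(8h)$ gives
$$|c_{i\beta\kappa}|\le2^nB\Big(e^{-|\beta|/2}+\frac1{W(|\beta|/(8h))}\Big).$$
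Together with $|\iota|\le1/2$, these bounds prove the first claim.

If $\ell_j\le\ell$, then $|\kappa|\le\lambda_\ell$ and $|\beta|\le\max\{2\ell,8h\lambda_\ell\}$. There are $R$ values of $i$, and in the affine class at most $2^m$ values of $\kappa$. This proves (3.5). □

Put $\rho=h/(3\Lambda)$. For a small constant $c_*>0$, assign the radius $\rho_j=c_*\rho$ to the components of $\iota$, and the radius
$$\rho_j=c_*\rho\,(1+|\beta|+|\kappa|)^{-n-m-1}$$
to those of $c_{i\beta\kappa}$.

**Lemma 3.5.** *Suppose that $\eta$, a parameter $\bar\omega$, and a chain satisfy (3.2). For each $|\alpha|\le\Lambda$ there is a holomorphic function $G_\alpha$ on the polydisc $\{\zeta:|\zeta_j|<\rho_j\text{ for all }j\}$, real for real $\zeta$ and bounded by $C$, such that*
$$\phi_\alpha(y^\eta(1,\omega))=G_\alpha\big(c(\omega)-c(\bar\omega)\big)$$
*whenever the argument on the right lies in the polydisc.*

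*Proof.* Write $\bar y=(\bar x,\bar z)=y^\eta(\cdot,\bar\omega)$. Add $\zeta_j$ to each coordinate of $\bar\omega$. That is, shift the initial state by the corresponding components of $\zeta$, and on the $i$th time interval solve
$$\dot y=g(x,u(t),\bar\omega)+\sum_{\beta,\kappa}\zeta_{i\beta\kappa}\,\phi_\beta\Big(\frac{x-p_i}h\Big)\phi_\kappa(u(t)). \tag{3.6}$$

Consider complex $x$ with $|x-\bar x(t)|\le\rho$. Then $|x|\le5/6$ and $|\operatorname{Im}x|\le1/\Lambda$. By (3.1) and the bound $\sum_\alpha|\alpha||\widehat g_\alpha|\le C$, the first term in (3.6) is $C$-Lipschitz in $x$ on this set. By (3.2), the vector $(x-p_i)/h$ has norm at most $5/6$ and imaginary part of norm at most $1/(3\Lambda)$. Each $\phi_\beta$ in (3.6) is therefore bounded by $e^n$. The factors $(1+|\beta|+|\kappa|)^{-n-m-1}$ are summable, so the second term in (3.6) is at most $Cc_*\rho$.

Gronwall's inequality gives $|y-\bar y|\le Cc_*\rho$ for as long as $|y-\bar y|\le\rho$. Choose $c_*$ with $Cc_*\le1/2$. The solution $y(t;\zeta)$ then exists on $[0,1]$ and stays within $\rho/2$ of $\bar y$. It is holomorphic in $\zeta$, because the right side of (3.6) is a polynomial in $(y,\zeta)$ with bounded measurable coefficients.

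Set $G_\alpha(\zeta)=\phi_\alpha(y(1;\zeta))$. This is bounded by $C$ by (3.1). For $\zeta=c(\omega)-c(\bar\omega)$, identity (3.3) shows that (3.6) is the system with parameter $\omega$. □

### 3.3. The list of functions

For $\sigma\in(0,\frac14)$ and $\tau\in(0,\frac12]$, define
$$w_j=1+\sigma\ell_j,\qquad S=-\sum_j\log(1-e^{-\tau w_j}),\qquad\ell_*=C_1+\frac{\log(R\Lambda)}{1-3\sigma},$$
where $C_1$ is a sufficiently large constant. The selection of Taylor terms in the next proof follows the approach of [3, 9].

**Proposition 3.6.** *Suppose that Assumptions 1–2 hold, $R\ge R_0$, and $\varepsilon$ is sufficiently small in terms of $n,m,B,W,\sigma$. Then there are $k$ bounded measurable functions on $\Omega$, with*
$$\log k\le C\big(R+\ell_*Z(\ell_*)\big)+2\tau N+2S, \tag{3.7}$$
*such that every positive rule integrating them exactly satisfies $\sup_{\mathbf H}|J-J_Q|\le C\varepsilon$ for the original instance.*

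*Proof.* Let $\delta=\rho^{1/(1-3\sigma)}$. For each chain, subdivide every group into *cells* by rounding all coordinates to the nearest multiple of $\delta$. By Lemma 3.4 and the choice of $C_1$, coordinates of level greater than $\ell_*$ round to zero, and each of the others takes at most $e^{\ell_*}$ rounded values. Each group thus has at most $e^{\ell_*Z(\ell_*)}$ cells.

Choose a point $\bar\omega$ in each nonempty cell. For $\omega$ in that cell, put $\zeta(\omega)=c(\omega)-c(\bar\omega)$. Then
$$|\zeta_j(\omega)|\le\min\{\delta,Ce^{-\ell_j}\}\le C\delta^{1-2\sigma}e^{-2\sigma\ell_j}.$$
Since $8h\le1$ and $W$ is superpolynomial, (3.4) gives $(1+|\beta|+|\kappa|)^{n+m+1}\le C_\sigma e^{\sigma\ell_j}$, uniformly in $R$. Also $\delta^{1-2\sigma}=\rho\delta^\sigma$ and $\delta\le1/\Lambda$. For small $\varepsilon$ we obtain
$$|\zeta_j(\omega)|/\rho_j\le C_\sigma\delta^\sigma e^{-\sigma\ell_j}\le e^{-w_j}. \tag{3.8}$$

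Call a multi-index $\nu$ *retained* if $\langle\nu,w\rangle\le2(N+S)$. Since $\sum_\nu e^{-\tau\langle\nu,w\rangle}=e^S$, the number of retained indices is at most $e^{2\tau(N+S)+S}\le e^{2\tau N+2S}$. The others satisfy
$$\sum_{\nu\text{ not retained}}e^{-\langle\nu,w\rangle}\le e^{-2(1-\tau)(N+S)}e^S\le\varepsilon. \tag{3.9}$$

Our list consists of the functions
$$\mathbf 1_{\rm cell}(\omega)\,\widehat F_\alpha(\omega)\,\zeta(\omega)^\nu, \tag{3.10}$$
taken over all chains, all their cells, all $|\alpha|\le\Lambda$, and all retained $\nu$. Since $\log(\Lambda+1)\le C\ell_*$ and $Z(\ell_*)\ge1$, their number satisfies (3.7).

Fix $\eta$. On each group use the chain given by Lemma 3.3, and on each of its cells use Lemma 3.5 to write
$$T(\eta,\omega)=\sum_\alpha\widehat F_\alpha(\omega)G_\alpha(\zeta(\omega)).$$
By Cauchy's estimates and (3.8), the Taylor term of index $\nu$ of $G_\alpha$ is at most $Ce^{-\langle\nu,w\rangle}$ at $\zeta(\omega)$. By (3.9) and $\sum_\alpha|\widehat F_\alpha|\le B$, keeping only the retained terms causes an error of at most $C\varepsilon$. Hence $T(\eta,\cdot)$ is uniformly within $C\varepsilon$ of the span of (3.10). The same is true of the untruncated cost. A positive rule that is exact on the span has error at most twice this distance. □

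## 4. Problems that require many scenarios

We next construct a system in which the control can form any small linear combination of $D$ parameters. The state visits a set of stations, and the control reads several parameters at each. The stations must permit stable polynomial interpolation and yet lie on a short path. We achieve both with a finite version of the classical fact that Cantor sets of small dimension can have positive logarithmic capacity.

Throughout this section, $R\ge1$ is an integer, $K=2^k$ with $k\ge0$, and
$$D=RK^n(RK)^\mu.$$

### 4.1. A system that reads many parameters

**Lemma 4.1.** *Let $L_0>0$. There are $RK^n$ points of $I^n$, called stations, on a closed polygonal path through the origin of length at most $L_0$. For each station there is a polynomial that equals one there and vanishes at the other stations. It has degree at most $CRK$ in each variable and is bounded by $C^KR^n$ on $I^n$. Here $C$ depends only on $n$ and $L_0$.*

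*Proof.* Let $\vartheta=2^{-n-1}$ and
$$E=\Big\{\sum_{l=1}^kd_l\vartheta^l:\ d_l\in\{0,1\}\Big\}\subset[0,\tfrac13].$$
For $e\in E$, exactly $2^{k-l}$ points of $E$ first differ from $e$ in digit $l$, and they are at distance at least $\vartheta^{l+1}$ from $e$. Therefore $\prod_{e'\ne e}|e-e'|\ge\vartheta^{3K}$. The Lagrange polynomials $\mathcal L_e$ of $E$ are consequently bounded by $C^K$ on $I$.

The tree of digit expansions of $E^n$ has $2^{nl}$ edges at depth $l$, each of length at most $\vartheta^l$. Traversing it gives a closed tour of $E^n$ from the origin, of length at most $2\sum_l2^{-l}\le2$.

Put $C_2=\max\{7,17/L_0\}$ and choose an odd integer $\bar R\in[C_2R,C_2R+2]$. Then $\Phi(t)=\sin(\bar R\arcsin t)$ equals $\pm\phi_{\bar R}(t)$. The numbers
$$t_{ie}=\sin\frac{2\pi i+\arcsin e}{\bar R}\qquad(0\le i<R,\ e\in E)$$
are distinct and satisfy $\Phi(t_{ie})=e$ and $\Phi'(t_{ie})\ge\bar R/2$. The polynomial
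$$\mathcal L_e(\Phi(t))\,\frac{\Phi(t)-e}{\Phi'(t_{ie})(t-t_{ie})}$$
equals one at $t_{ie}$ and vanishes at all the other numbers $t_{i'e'}$. Its degree is at most $K\bar R$. Since $|\Phi'|\le\bar R^2$ on $I$, it is bounded there by $2\bar RC^K$.

Take as stations the points $(t_{ie_1},\dots,t_{ie_n})$ with $0\le i<R$ and $(e_1,\dots,e_n)\in E^n$, and take products of the preceding polynomials. The map $e\mapsto t_{ie}$ is $(2/\bar R)$-Lipschitz, so the stations with a given $i$ have a closed tour of length at most $4/\bar R$. The base points of consecutive tours are at most $2\pi/\bar R$ apart, and the first is the origin. The total length, including the return, is at most $(4+4\pi)R/\bar R\le L_0$. □

**Lemma 4.2.** *For either class there are a constant $c_1>0$, a system $\dot x=f(u)$ with $x(0)=0$, polynomials $\psi_1,\dots,\psi_D$ in $(x,v)$, and a number $\Delta>0$ with the following properties.*

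(i) *We have $|f|\le1/2$, $\|f_l\|_W\le B$ for each $l$, and $\sum_j\|\psi_j\|_W\le\min\{B,1/2\}$. In the affine class, $f$ and the $\psi_j$ are affine in $v$.*

(ii) *Put $\Psi_j(u)=\int_0^1\psi_j(x(t),u(t))\,dt$. For every $a\in I^D$ and either sign, $(\pm c_1,\Delta a)$ lies in the closure of $\{(x_1(1),\Psi(u)):u\in\mathbf U\}$.*

(iii) $2D\le1/\Delta\le C^KR^CW(CRK)$.

*Proof.* We use piecewise constant relaxed controls. These replace $u(t)$ by a probability measure on $I^m$ and average the right side of the differential equation. By the relaxation theorem [23], every relaxed trajectory of the Lipschitz system formed by $x$ and the integrals of the $\psi_j$ is a uniform limit of ordinary trajectories. It therefore suffices to attain the points in (ii) with relaxed controls.

Put $c_2=\min\{1/2,B/W(n)\}$ and $c_3=c_2/(2n)$. We choose $f$ and $(RK)^\mu$ polynomials in $v$, called *probes*, so that two actions are available:

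- *Moving:* the velocity is any vector of norm at most $c_3$, and every probe has mean zero.
- *Resting:* the velocity is zero, and the probes have any prescribed means of modulus at most $(2RK)^{-\mu}$.

In the affine class take $f_l=c_2v_l$ for $l\le n$ and the single probe $v_m$. Both actions are available because $m>n$.

In the general class take $f_l=c_2\phi_l(v_1)$ and the probes $\phi_\kappa(v)$, $\kappa\in\{n+1,\dots,n+RK\}^m$. Use the following probability densities with respect to the product arcsine distribution:
$$1+2\sum_{l=1}^nb_l\phi_l(v_1)\quad\Big(|b_l|\le\frac1{2n}\Big),\qquad\qquad1+(RK)^{-m}\sum_\kappa a_\kappa\phi_\kappa(v)\quad(|a_\kappa|\le1).$$
By orthogonality, the first gives velocity $(c_2b_l)_l$ and zero probe means. The second gives zero velocity and probe means $(2RK)^{-m}a_\kappa$.

Apply Lemma 4.1 with $L_0=c_3/3$. Form the $D$ products of a station polynomial and a probe. Let the $\psi_j$ be these products, multiplied by the common factor $\chi>0$ for which $\sum_j\|\psi_j\|_W=\min\{B,1/2\}$. Then (i) holds, and (2.2) gives $1/\chi\le C^KR^CW(CRK)$.

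Spend total time $1/3$ moving around the closed path, and rest for time $1/(3RK^n)$ at each station. Use the last third to move from the origin to $x_1=\pm c_1$, where $c_1=c_3/3$. The integral $\Psi_j$ accumulates only during the rest at the station belonging to $\psi_j$. This proves (ii) with
$$\Delta=\frac{\chi}{3RK^n(2RK)^\mu},$$
and the upper bound in (iii) follows. Taking $a=(1,\dots,1)$ in (ii) and using (i) gives $D\Delta\le1/2$. □

### 4.2. Lower bounds for the optimal value

Let $P$ be uniform on $\Omega=\{-1,1\}^D$ or $\Omega=\{0,1\}^D$. Given a sign function $\varsigma:\Omega\to\{-1,1\}$ and a polynomial $G$ in one variable, take $\Xi=\{0\}$, $\iota=0$, the field $f$ of Lemma 4.2, and

$$r=\sum_{j=1}^D\omega_j\psi_j,\qquad F=\frac{x_1\,\varsigma(\omega)\,G(z)}Y,\qquad Y=\max\Big\{1,\frac{W(1)\|G\|_W}B\Big\}. \tag{4.1}$$

In this subsection $\omega_j$ denotes a component of $\omega$. By Lemma 4.2(i) the instance belongs to the class under consideration, and $z(1)=\langle\Psi(u),\omega\rangle$.

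A rule with $M$ nodes is a function $q$ on $\Omega$ with sum one and at most $M$ nonzero values. The Cauchy–Schwarz inequality and Lemma 4.2(ii) give

$$\|q\|_2^2\ge\frac1M,\qquad\inf J_Q\le-\frac{c_1}Y\max_{a\in I^D}|\Pi(a)|,\qquad\text{where }\ \Pi(a)=\sum_\omega q(\omega)\varsigma(\omega)G(\Delta\langle a,\omega\rangle). \tag{4.2}$$

**Proposition 4.3.** *Suppose that $\sum_{l\ge0}W(l)/l!<\infty$. There is an instance for which every rule with at most $2^{D-1}$ nodes satisfies*
$$\inf J-\inf J_Q\ge c\,(\Delta/32)^D.$$

*Proof.* Take $\Omega=\{-1,1\}^D$, $\varsigma(\omega)=\prod_j\omega_j$, and $G(z)=\sum_{l<D}z^l/l!$. The Chebyshev coefficients of $z^l$ are nonnegative and sum to one. Thus $\|z^l\|_W\le W(l)$ and $Y\le C$. The function $\varsigma$ is orthogonal to all polynomials in $\omega$ of degree less than $D$, so $J\equiv0$.

For $\mathcal S\subset\{1,\dots,D\}$ put $\widetilde q(\mathcal S)=\sum_\omega q(\omega)\prod_{j\in\mathcal S}\omega_j$. Parseval's identity gives $\sum_{\mathcal S}\widetilde q(\mathcal S)^2=2^D\|q\|_2^2\ge2$, whereas $\widetilde q(\emptyset)=1$. Hence $|\widetilde q(\mathcal S)|\ge2^{-D}$ for some nonempty $\mathcal S$. The coefficient of $\prod_{j\notin\mathcal S}a_j$ in $\Pi$ is $\Delta^{D-\#\mathcal S}\,\widetilde q(\mathcal S)$, which has modulus at least $(\Delta/2)^D$.

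On the other hand, $\Pi$ has total degree less than $D$. Its Chebyshev expansion has at most $4^D$ terms, with coefficients at most $2^D\max|\Pi|$. In each $\phi_\alpha$ that occurs, a squarefree monomial has coefficient of modulus at most $\prod_j\max\{1,\alpha_j\}\le2^D$. It follows that $(\Delta/2)^D\le16^D\max|\Pi|$. Now apply (4.2). □

The second instance uses a rapidly oscillating cost and the quadratic bent function of Rothaus [18].

**Proposition 4.4.** *Suppose that $D$ is even. There are an instance and a number $Y$, with $1\le Y\le C\Delta^{-1}W(18/\Delta)$, such that every rule with $M$ nodes satisfies*
$$\inf J-\inf J_Q\ge\frac1Y\Big(\frac{c_1}{2\sqrt M}-2^{-D/4}\Big).$$

*Proof.* Take $\Omega=\{0,1\}^D$ and $\varsigma(\omega)=(-1)^{\omega_1\omega_2+\omega_3\omega_4+\dots+\omega_{D-1}\omega_D}$. Put $l=\lceil2e\pi/\Delta\rceil$, so that $D\le l\le18/\Delta$. Let $G$ be the Taylor polynomial of $\cos(\pi z/\Delta)$ at zero, through degree $l-1$. On $I$,
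$$|G(z)-\cos(\pi z/\Delta)|\le\frac{(\pi/\Delta)^l}{l!}\le2^{-l}\le2^{-D}. \tag{4.3}$$
The bound on $Y$ follows from (2.2).

For real $t,t'$ we have
$$\Big|\mathbb E^P\big[(-1)^{\omega_1\omega_2}e^{\mathrm i(t\omega_1+t'\omega_2)}\big]\Big|\le\frac{|1+e^{\mathrm it}|+|1-e^{\mathrm it}|}4\le2^{-1/2}.$$
The $D/2$ pairs of parameters are independent, and $|x_1|\le1/2$. Together with (4.3), this gives $|J|\le2^{-D/4}/Y$ for every control.

For $a\in\{0,1\}^D$ we have $\cos(\pi\langle a,\omega\rangle)=(-1)^{\langle a,\omega\rangle}$. By Parseval's identity, some such $a$ satisfies
$$\Big|\sum_\omega q(\omega)\varsigma(\omega)(-1)^{\langle a,\omega\rangle}\Big|\ge\|q\|_2.$$
By (4.3), this sum differs from $\Pi(a)$ by at most $2^{-D}\|q\|_1\le2^{-D/2}\|q\|_2\le\|q\|_2/2$. Thus $|\Pi(a)|\ge1/(2\sqrt M)$, and (4.2) completes the proof. □

## 5. Scenario complexity of the UOCP

We now choose the parameters in sections 3 and 4 so that the bounds meet. Recall that $\mu=m$ for the general class and $\mu=0$ for the affine class, and that $N=\log(1/\varepsilon)$. Propositions 3.1 and 3.6 bound $M_{\rm unif}(C\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/C$ affects none of the orders below.

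### 5.1. Analytic and Gevrey data

**Theorem 5.1.** *Let $W(\lambda)=\exp(b\lambda^{1/s})$ with $b>0$ and $s\ge1$. Consider either class of section 2, and put $d=n-1+s(\mu+1)$. Then, for all sufficiently small $\varepsilon$,*
$$c\,\big(\log(1/\varepsilon)\big)^{\frac d{d+1}}\le\log M_{\rm val}(\varepsilon)\le\log M_{\rm unif}(\varepsilon)\le C\,\big(\log(1/\varepsilon)\big)^{\frac d{d+1}}.$$

*Proof.* For the upper bound, apply Proposition 3.6 with
$$L=N^{1/(d+1)},\qquad R=\lceil R_0L^{s-1}\rceil,\qquad\tau=1/L,\qquad\sigma=1/6.$$
Here $\lambda_\ell=(\ell/b)^s$ and $\Lambda=(N/b)^s$, so $\ell_*\le C\log L$. Since $d\ge s$, (3.5) gives
$$R+\ell_*Z(\ell_*)\le CL^{s-1}(\log L)^C\le CL^d.$$
Also $\tau N=L^d$.

It remains to bound $S$. Put $t_j=(1+\ell_j)/L$, so that $\tau w_j\ge\sigma t_j$. By (3.5), for all $t>0$,
$$\#\{j:t_j\le t\}\le CL^{s-1}(Lt)^{s\mu}(Lt+Lt^s)^n=CL^d\,t^{s\mu}(t+t^s)^n.$$
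Since $-\log(1-e^{-\sigma t_j})=\int_{t_j}^\infty\sigma(e^{\sigma t}-1)^{-1}dt$, we obtain
$$S\le CL^d\int_0^\infty\frac{t^{s\mu}(t+t^s)^n}{e^{\sigma t}-1}\,dt\le CL^d.$$
The integral converges at zero because $n\ge1$. The right side of (3.7) is therefore at most $CN^{d/(d+1)}$.

For the lower bound, let $L\ge2$ be arbitrary. In section 4 take $R=\lceil L^{s-1}\rceil$, and let $K$ be the power of two in $(L/2,L]$. Then $D=R^{\mu+1}K^{n+\mu}\asymp L^d$, and Lemma 4.2(iii) gives $\log(1/\Delta)\le CL$. By Proposition 4.3 there is an instance on which every rule with at most $2^{D-1}$ nodes misses the optimal value by at least $\exp(-C_3L^{d+1})$, for a constant $C_3$. With $L=(N/(2C_3))^{1/(d+1)}$ this bound equals $\sqrt\varepsilon>\varepsilon$. Hence $M_{\rm val}(\varepsilon)>2^{D-1}$, where $D\ge cN^{d/(d+1)}$. □

Counting Chebyshev coefficients on the whole box would suggest the exponent $s(n+\mu)$ in place of $d$. The true exponent is smaller by $(s-1)(n-1)$, and the localization to chains accounts for this difference.

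### 5.2. The threshold for improving on sample averages

**Theorem 5.2.** *Let $W$ be a weight, and consider either class of section 2.*

(i) *Suppose that $W(W(\lambda))\ge\exp(\lambda^\gamma)$ for some $\gamma>\mu+1$ and all large $\lambda$. Suppose also that $\log\log W(\lambda)/\log\log\lambda$ has a limit, finite or infinite. Then $M_{\rm val}(\varepsilon)$ and $M_{\rm unif}(\varepsilon)$ are $\varepsilon^{-o(1)}$ as $\varepsilon\to0$.*

(ii) *Suppose that $W(W(\lambda))\le\exp(\lambda^\gamma)$ for some $\gamma<\mu+1$ and all large $\lambda$. Then, as $\varepsilon\to0$,*
$$\varepsilon^{-2+o(1)}\le M_{\rm val}(\varepsilon)\le M_{\rm unif}(\varepsilon)\le C\varepsilon^{-2}.$$

*Proof of* (i). The limit must be infinite. Otherwise $\log W(\lambda)\le(\log\lambda)^k$ eventually for some $k$, and then $\log W(W(\lambda))\le(\log\lambda)^{k^2}$, contrary to the hypothesis. Put $\lambda=W^{-1}(\Lambda)$. Since $N=\log W(\Lambda)=\log W(W(\lambda))$, we have
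$$\log\Lambda=N^{o(1)},\qquad\lambda\le N^{1/\gamma}. \tag{5.1}$$

Choose $A>1$ with $A(\mu+1)<\gamma$, and $\sigma\in(0,\frac14)$ with $1/(1-3\sigma)<A$. Fix any $\tau\in(0,\frac12]$ and take $R=\lceil\lambda^A\rceil$. By (2.1), $R=\Lambda^{o(1)}$. Thus, for small $\varepsilon$,
$$e^{\ell_*}\le\Lambda^A=W(\lambda)^A\le W(R),$$
which means that $\lambda_{\ell_*}\le R$. From (3.5) and (5.1),
$$R+\ell_*Z(\ell_*)\le CR^{\mu+1}(A\log\Lambda)^{n+1}\le N^{A(\mu+1)/\gamma+o(1)}=o(N).$$

Next, $\lambda_\ell=e^{o(\ell)}$ by (2.1), so (3.5) gives $Z(\ell)\le C_{\sigma,\tau}Re^{\sigma\tau\ell/2}$ for all $\ell\ge0$. Consequently
$$S\le C_\tau\sum_je^{-\sigma\tau\ell_j}\le C_{\sigma,\tau}R=o(N).$$
The right side of (3.7) is at most $(2\tau+o(1))N$. Since $\tau$ is arbitrary, (i) follows.

*Proof of* (ii). The upper bound is Proposition 3.2. For the lower bound take $K=1$ in section 4, so that $D=R^{\mu+1}$. Let $R$ be the least positive even integer with $2^{-D/4}\le\varepsilon$. Then $D$ is even and $D\asymp N$.

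Choose $A>1$ with $A\gamma<\mu+1$, and fix $A'\in(1,A)$. By Lemma 4.2(iii), the superpolynomial growth of $W$, and (2.1), for large $R$ we have
$$18/\Delta\le CR^CW(CR)\le W(CR)^{A'}\le W\big((CR)^{A'}\big)\le W(R^A).$$
The number $Y$ of Proposition 4.4 therefore satisfies
$$\log Y\le2\log W(18/\Delta)\le2\log W(W(R^A))\le2R^{A\gamma}=o(D)=o(N).$$

Suppose that a rule with $M$ nodes approximates the optimal value of that instance to within $\varepsilon$. Then $c_1/(2\sqrt M)\le Y\varepsilon+2^{-D/4}\le2Y\varepsilon$, and so
$$M\ge\frac{c_1^2}{16\,Y^2\varepsilon^2}=\varepsilon^{-2+o(1)}.\qquad\square$$

The instances used in both lower bounds depend on $\varepsilon$, although their smoothness bounds do not. They have $O(\log(1/\varepsilon))$ independent binary parameters, and the dynamics of $x$ are deterministic.

## 6. Stationary points and construction from a sample

Numerical solvers usually return stationary points, and $P$ is often available only through sampling. The upper bounds remain useful in both respects. Following [15, 16], define the optimality function
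$$\theta(\eta)=\min_{\eta'\in\mathbf H}\Big\{\langle\nabla J(\eta),\eta'-\eta\rangle+\tfrac12\|\eta'-\eta\|^2\Big\},$$
using the inner product of $\mathbb R^n\times L_2$. Define $\theta_Q$ in the same way from $J_Q$. These functions are nonpositive and vanish exactly at stationary points.

**Proposition 6.1.** *Suppose that Assumptions 1–2 hold and that $Q$ is a positive rule with $\sup_{\mathbf H}|J-J_Q|\le\varepsilon$. Then every $\eta\in\mathbf H$ satisfies*
$$J(\eta)-\inf J\le J_Q(\eta)-\inf J_Q+2\varepsilon,\qquad|\theta(\eta)|\le2|\theta_Q(\eta)|+C\varepsilon.$$

*Proof.* The first inequality is immediate. By the adjoint formula and the uniform bounds on second derivatives, $\nabla T(\cdot,\omega)$ is Lipschitz on $\mathbf H$ with a constant $C_4\ge1$ independent of $\omega$; see [15, Lemma 5.2]. Let $\eta'\in\mathbf H$, $p=\eta'-\eta$, and $t=1/(4C_4)$. Comparing $J-J_Q$ at $\eta$ and at $\eta+tp$ gives
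$$\langle\nabla J(\eta)-\nabla J_Q(\eta),p\rangle\ge-2\varepsilon/t-C_4t\|p\|^2.$$
Therefore
$$\langle\nabla J(\eta),p\rangle+\tfrac12\|p\|^2\ge2\Big(\langle\nabla J_Q(\eta),\tfrac p2\rangle+\tfrac12\|\tfrac p2\|^2\Big)-8C_4\varepsilon\ge2\theta_Q(\eta)-8C_4\varepsilon.$$
Now minimize over $\eta'$. □

**Corollary 6.2.** *In the setting of Theorem 5.1 or Theorem 5.2(i), draw $\lceil\varepsilon^{-2}\rceil$ independent samples from $P$. There is a positive rule supported on $\varepsilon^{-o(1)}$ of them with $\mathbb E\sup_{\mathbf H}|J-J_Q|\le C\varepsilon$. Given $\iota$ and the Chebyshev coefficients of the data up to degree $\Lambda$ at the sample points, it can be computed with $\varepsilon^{-2-o(1)}$ exact arithmetic operations, comparisons, and roundings. No differential equation needs to be solved.*

*Proof.* By Proposition 3.2 it suffices to approximate the empirical measure. Apply Proposition 3.6 to that measure with the parameters of section 5, letting $\tau\to0$ sufficiently slowly in the case of Theorem 5.2(i). The degree $\Lambda$, the number of chains, and the number $k$ of functions (3.10) are all $\varepsilon^{-o(1)}$. These functions are obtained from the given coefficients by polynomial changes of basis, rounding, and multiplication. They can thus be evaluated with $\varepsilon^{-o(1)}$ operations per sample point.

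Now perform Carathéodory elimination, as in [4, 10]. While more than $k+1$ nodes remain, select $k+2$ of them and find an affine dependence among their vectors of function values. Shift their weights along this dependence until one weight vanishes. Each step preserves positivity and all $k$ integrals, removes a node, and costs $O(k^3)$ operations. □

## 7. Examples

### 7.1. Ensemble control and search

A family of functions that are holomorphic and uniformly bounded on a fixed complex neighborhood of the box has geometrically decaying Chebyshev coefficients. It satisfies the bound in Assumption 2 with $W(\lambda)=e^{b\lambda}$ for some $b,B>0$. After rescaling, this covers the box-constrained harmonic oscillator of [15, section 7.1]. With time added as a state, it also covers the intruder detection problem of [15, section 7.2].

The latter problem has ten parameters on an irregular domain and was chosen there as a difficult case for quadrature. Theorem 5.1 gives superalgebraically convergent positive rules for every distribution on that domain. The same holds with infinitely many parameters, provided the target paths are holomorphic and uniformly bounded on a fixed complex neighborhood of the time range of the box. We have not optimized the constants and make no claim about performance at moderate accuracy.

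### 7.2. Weights on both sides of the threshold

For every $k>1$, the weight $W(\lambda)=\exp((\log(1+\lambda))^k)$ satisfies Theorem 5.2(ii). Sample averages have the optimal worst-case exponent on these classes, although the data are infinitely differentiable. The weight with $\log W(\lambda)=\exp\sqrt{\log(1+\lambda)}-1$ grows more slowly than every Gevrey weight, yet it satisfies Theorem 5.2(i).

Weights arbitrarily close to the threshold also exist. Let $H$ be Kneser's real-analytic solution of $H(H(t))=e^t$, which has $H'>0$ and $H(t)>t$ [8]. Differentiating $H(e^t)=e^{H(t)}$ and iterating shows that $H'(t)\to\infty$. Hence
$$\frac{\log H(\lambda)}{\log\lambda}=\exp\big(H(\log\log\lambda)-\log\log\lambda\big)$$
eventually increases to infinity. For each $\gamma_0>0$ there is therefore a weight equal to $H(\lambda^{\gamma_0})^{1/\gamma_0}$ for large $\lambda$. It satisfies the limit condition of Theorem 5.2(i), and
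$$W(W(\lambda))=\exp(\lambda^{\gamma_0}/\gamma_0)$$
for large $\lambda$. Within this family, the scenario complexity is $\varepsilon^{-2+o(1)}$ for every $\gamma_0<\mu+1$ and $\varepsilon^{-o(1)}$ for every $\gamma_0>\mu+1$.
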